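\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\mach}{\mathcal{M}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\enc}[1]{\langle #1\rangle}
\newcommand{\Reach}{\mathrm{Reach}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\nxt}{next}

\title{The Reachability Problem for Neural-Network Control of a Fixed Nonlinear Plant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reachability for Neural-Network Control of a Fixed Nonlinear Plant}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Reachability for neural-network control systems is known to be undecidable for a plant that lets the controller overwrite its state. We study the problem for a given nonlinear plant, whose dynamics a ReLU network cannot cancel. We prove that it is undecidable for \emph{every} analytic plant with at least two state variables and a rational equilibrium whose linearization is rational and controllable. An example is the discretized inverted pendulum. One fixed controller with a single hidden layer and one fixed target half-space suffice. From three state variables on, analyticity can be replaced by a bound $O(|z|^{1+\alpha})$ on the linearization error, for any $\alpha>0$. This bound cannot be relaxed to $o(|z|)$: for every rational linearization, we construct a computable continuous plant with that linearization whose reachability problem, over all ReLU controllers, is decidable.
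\end{abstract}

\section{Introduction}

In a neural-network control system (NNCS), a network reads the state of a plant and chooses its next input. Safety verification for such a loop amounts to asking whether some trajectory leads from an initial set to a set of bad states. The two components have different origins. The network is trained and may be replaced many times. The plant is dictated by physics: it is a pendulum, a car, or an aircraft.

Schilling and Zimmermann~\cite{SZ24} asked whether some useful class of plants has a tractable reachability problem. They proved undecidability for the plant $P(\vec x,\vec u)=\vec u$, and semi-decidability for plants definable by B\"uchi automata. Their first result excludes every class that contains this particular plant. It leaves open whether there is a complete verification procedure for, say, the pendulum
\begin{equation}\label{eq:pendulum}
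 P(\vartheta,\omega,u)=\bigl(\vartheta+\tau\omega,\ \omega+\tau(\sin\vartheta+u)\bigr).
\end{equation}
The usual reductions do not transfer to such a plant. They store an unbounded amount of information in the state and need exact arithmetic to retrieve it. A ReLU network is piecewise affine and cannot cancel the sine, so each step adds an error. Moreover, the network has no memory of its own, and in~\eqref{eq:pendulum} it has one input with which to operate two state variables.

In Section~\ref{sec:undec} we show that undecidability nevertheless follows from the textbook controllability condition. Take any analytic plant of dimension at least two, and any equilibrium with a controllable linearization. Then a controller with one hidden layer makes the plant simulate a universal machine, inside any prescribed neighborhood of that equilibrium (Theorem~\ref{thm:main}). The weights are rational if the equilibrium and the linearization are. No assumption is made on the Taylor coefficients of higher order. From dimension three on, the plant only has to agree with its linearization up to $O(|z|^{1+\alpha})$.

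In dimension at least three, we store two counters in the direction of the state and let its length shrink so fast that the nonlinear errors never corrupt them. In the plane, the direction has room for only one of these counters. There we turn the nonlinearity into a part of the computer. The amount by which the plant bends a ray reveals the distance to the equilibrium, and this makes the distance readable as a second register. Plants that bend no rays need a third construction.

In Section~\ref{sec:dec} we show that decidable plants do exist. Every rational linear plant, including the one of~\cite{SZ24}, has an arbitrarily small computable perturbation of order $o(|z|)$ for which reachability is decidable, for all controllers and all polyhedra (Theorem~\ref{thm:dec}). So controllability and differentiability at the equilibrium do not suffice for undecidability, and the exponent $\alpha>0$ cannot be dropped.

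\subsection{Related work}

Iterated piecewise-affine maps simulate Turing machines already in the plane~\cite{Moore90,KCG94}, and recurrent networks do so as well~\cite{SS91}. For the plant $P(\vec x,\vec u)=\vec u$, the construction in~\cite{SZ24} uses either three state variables and six hidden layers, or one hidden layer and a dimension that depends on the machine. Bournez, Cohen, and Wurm~\cite{BCW26} prove undecidability for iterated networks of width four with convex initial sets. Stability is undecidable for linear plants under ReLU controllers~\cite{Korda22} and under model predictive control~\cite{Lofberg26}. In these works the plant is absent or is chosen by the reduction. Many benchmark plants for verification tools~\cite{ARCH23}, in contrast, are nonlinear and have fewer inputs than states. We know of no earlier undecidability result for a prescribed plant of this kind.

Maass, Joshi, and Sontag~\cite{MJS07} make fixed nonlinear systems universal by feedback. Their systems are feedback linearizable, and their feedback is a smooth function that cancels the nonlinearity. Gra\c{c}a and Zhong~\cite{GZ21} design analytic maps that simulate machines despite perturbations, on an unbounded state space.

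Our first construction builds on two known ideas. Machines are simulated along trajectories that approach the origin in the stability reductions of Blondel et al.~\cite{BBKT01}. Baeumer and Kresin~\cite{BK26} protect a simulation against Poisson noise by changing its scale geometrically, in their case upwards. Our planar constructions use the encoding of two counters in one integer due to Minsky~\cite{Minsky67}, in the form of Conway's iterations~\cite{Conway72}.

The decidability result starts from the principle that robust safety can be certified by a discrete abstraction~\cite{Franzle99,AB01,BB23}. We use an infinite abstraction, which is a one-counter automaton, and combine it with a diagonalization over all controllers.

\section{Preliminaries}

We use the model of~\cite{SZ24}. Throughout, $|\cdot|$ is the maximum norm and $\relu(t)=\max\{t,0\}$.

\begin{definition}[Deep neural network]
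Let $\K$ be a subfield of $\R$. A \emph{deep neural network} (DNN) over $\K$ is a composition of layers. Each layer is an affine map with coefficients in $\K$, followed in each coordinate by $\relu$ or by the identity. The network is \emph{shallow} if it has one hidden layer and an affine output layer. Unless stated otherwise, $\K=\Q$.
\end{definition}

Shallow networks compute all affine maps over $\K$, and they are closed under sums and under composition with such maps. A \emph{polyhedron} is the solution set of finitely many non-strict linear inequalities with rational coefficients.

\begin{definition}[Neural-network control system]
An NNCS consists of a \emph{plant} $P\colon\R^{d+c}\to\R^d$ and a DNN $N\colon\R^d\to\R^c$. Its \emph{trajectory} from $\vec x_0$ is given by $\vec x_{k+1}=P(\vec x_k,N(\vec x_k))$.
\end{definition}

We regard the plant as a parameter of the problem, so it needs no finite description.

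\begin{problem}[$\Reach(P)$]
The input is a DNN $N$ and polyhedra $X_0,\varphi\subseteq\R^d$. Decide whether some trajectory of $(P,N)$ starts in $X_0$ and visits $\varphi$.
\end{problem}

An \emph{equilibrium} of $P$ is a point $z^*=(\vec x^*,\vec u^*)$ with $P(z^*)=\vec x^*$. Suppose that $P$ is differentiable at $z^*$, with partial derivatives $A$ in the state and $B$ in the input. The \emph{controllable subspace} is the column space of $(B\ AB\ \cdots\ A^{d-1}B)$. We call its dimension $n$ the \emph{rank} of $z^*$. The equilibrium is \emph{controllable} if $n=d$. It is \emph{stabilizable} if all eigenvalues of the map induced by $A$ on the quotient by the controllable subspace have modulus less than one. In particular, controllable equilibria are stabilizable. The \emph{field} of $z^*$ is the subfield of $\R$ generated by the entries of $z^*$, $A$, and $B$. If this field is $\Q$, we call $z^*$ \emph{rational}.

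\begin{definition}[Admissible equilibrium]\label{def:adm}
An equilibrium $z^*$ of rank $n$ is \emph{admissible} if one of the following holds.
\begin{enumerate}
\item[(a)] $n\ge3$, the equilibrium is stabilizable, and there is an $\alpha>0$ such that $P(z^*+z)=\vec x^*+(A\ B)z+O(|z|^{1+\alpha})$ as $z\to0$.
\item[(b)] $n=d=2$, and $P$ is real-analytic near $z^*$.
\end{enumerate}
\end{definition}

Thus every controllable equilibrium of an analytic plant with $d\ge2$ is admissible, and so is every controllable equilibrium of a $C^2$ plant with $d\ge3$.

\section{Undecidability}\label{sec:undec}

We reduce from two-counter machines. Such a machine $\mach$ is a list of instructions, with lines numbered from $0$, acting on counters $c_0,c_1\in\nats$. The instructions $\texttt{INC}(i)$ and $\texttt{DEC}(i)$ change $c_i$ by one and proceed to the next line. The instruction $\texttt{JZ}(i,\ell')$ jumps to line $\ell'$ if $c_i=0$ and proceeds to the next line otherwise. The last line is $\texttt{STOP}$. On input $m$, the machine starts in line $0$ with $c_0=m$ and $c_1=0$. We may assume that no jump targets the next line and that a zero counter is never decremented.

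\begin{proposition}[\cite{Minsky67}]\label{prop:minsky}
There is a two-counter machine whose set of halting inputs is undecidable.
\end{proposition}

\begin{theorem}\label{thm:main}
Let $z^*$ be an admissible equilibrium of a plant $P$, with field $\K$. Let $U$ be a neighborhood of $z^*$ and let $\mach$ be a two-counter machine. There are a shallow network $N$, a closed half-space $\varphi$ not containing $\vec x^*$, and an affine map $\Phi$, all over $\K$, and a computable sequence $(s_m)_{m\in\nats}$ in $\Q^d$, such that the trajectory $(\vec x_k)$ of $(P,N)$ from $\Phi(s_m)$ has the following properties.
\begin{enumerate}
\item If $\mach$ halts on $m$, it visits $\varphi$.
\item If $\mach$ does not halt on $m$, it stays at a positive distance from $\varphi$.
\item As long as it has not visited $\varphi$, we have $(\vec x_k,N(\vec x_k))\in U$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:programs} shows how to program the linearized plant. Section~\ref{sec:three} proves the theorem in case~(a), and Sections~\ref{sec:plane}--\ref{sec:straight} prove it in case~(b).

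\subsection{Programming the linearization}\label{sec:programs}

We use three standard facts from linear control theory, which hold over $\K$~\cite{Heymann68,Sontag98}. A change of basis puts $(A,B)$ in block-triangular form with a controllable block of size $n$. For a controllable pair $(A,B)$, there are a matrix $F$ and a vector $\vec g$ such that $(A+BF,B\vec g)$ is controllable. A controllable single-input pair becomes a shift register after a change of basis and a linear feedback.

Hence there are an invertible matrix $T$, a matrix $F$, and a vector $\vec g$ over $\K$ such that the substitution
\[
 (x,\xi)=T(\vec x-\vec x^*)\in\R^n\times\R^{d-n},\qquad
 \vec u=\vec u^*+F(\vec x-\vec x^*)+\vec g\,v
\]
turns the plant into
\begin{equation}\label{eq:normal}
 x^+=(x_2,\dots,x_n,v)+A_{12}\xi+R_1(x,\xi,v),\qquad
 \xi^+=A_{22}\xi+R_2(x,\xi,v).
\end{equation}
Here $v$ is a scalar input, all eigenvalues of $A_{22}$ have modulus less than one, and $R_1,R_2=O(|(x,\xi,v)|^{1+\alpha})$, where we may take $\alpha\le1$. In case~(b) there is no $\xi$, and $R_1$ is analytic. We will define $v$ as a shallow rational network of $x$, which makes $\vec u$ a shallow network of $\vec x$ over $\K$. We put $\Phi(s)=\vec x^*+T^{-1}s$ and work with~\eqref{eq:normal} from now on.

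Our networks come from the following interpolation lemma. It is important that the radius $\sigma$ does not depend on the functions to be interpolated.

\begin{lemma}\label{lem:interp}
Let $S\subseteq\Q^k$ be finite. Let $\ball$ be empty or a closed Euclidean ball around $0$ that is disjoint from $S$. There is a $\sigma>0$ such that, for every family $(L_s)_{s\in S}$ of rational affine functions, some shallow network vanishes on $\ball$ and agrees with $L_s$ on the $\sigma$-neighborhood of $s$, for every $s\in S$.
\end{lemma}

\begin{proof}
List $S$ as $s_1,s_2,\dots$ by nondecreasing Euclidean norm. A hyperplane strictly separates $s_j$ from the compact set $\ball\cup\{s_1,\dots,s_{j-1}\}$. Consider the affine functions that are positive at $s_j$, negative on that set, and nonzero on all of $S$. They form a nonempty open set, which therefore contains a rational basis $h_{j,0},\dots,h_{j,k}$ of the space of affine functions. Choose $\sigma$ such that every $h_{j,i}$ has constant sign on the $\sigma$-neighborhood of every point of $S$.

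A linear combination of $\relu(h_{j,0}),\dots,\relu(h_{j,k})$ vanishes on $\ball$ and on the neighborhoods of $s_1,\dots,s_{j-1}$. It is affine on each of the other neighborhoods, and on that of $s_j$ it can be any rational affine function. So we can add such combinations for $j=1,2,\dots$ in turn, each time correcting the sum near $s_j$. \qed
\end{proof}

\begin{definition}[Program]
A \emph{skeleton} is a finite directed graph in which each edge $e$ has a rational \emph{factor} $\lambda_e>0$. Loops are allowed and parallel edges are not. Each node either has one outgoing edge, or it is \emph{branching} and has two, called \emph{low} and \emph{high}.

A \emph{program} over the skeleton assigns to each edge a rational \emph{update} $g_e\colon\R^{n-1}\to\R^{n-1}$ of the form $g_e(y)_i=\gamma_{e,i}y_i+\beta_{e,i}$. It assigns to each branching node an index $j<n$ and rational \emph{thresholds} $\tau_0<\tau_1$. If $j\ne1$, the two outgoing edges must have the same value of $\lambda_e\gamma_{e,1}$. The low edge is \emph{enabled} at $y$ if $y_j\le\tau_0$, and the high edge is enabled if $y_j\ge\tau_1$. The edge leaving a non-branching node is always enabled.
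\end{definition}

Given a skeleton, pick $a>2$ with $a\lambda_e>2$ for all $e$. Give each node $q$ a rational \emph{code} $a_q\in(a,2a)$ such that
\begin{equation}\label{eq:codes}
 \lambda_ea_q\ne\lambda_{e'}a_{q'}\qquad\text{for all edges $e,e'$ and all nodes $q\ne q'$.}
\end{equation}
This excludes only finitely many hyperplanes, and it makes the codes distinct. We represent a node $q$, a \emph{scale} $r>0$, and a vector $y\in\R^{n-1}$ by the state
\[
 \enc{q,r,y}=r\,(a_q+y_1,\dots,a_q+y_{n-1},1).
\]
An edge $e=(q,q')$ is executed in a \emph{round} of $n$ steps. During the round, the state passes close to the rays through the \emph{windows}
\[
 w_{e,i}=(\underbrace{a_q,\dots,a_q}_{n-1-i},\,1,\,\underbrace{\lambda_ea_{q'},\dots,\lambda_ea_{q'}}_{i}),\qquad 0\le i<n.
\]
For $x_n>0$ let $\pi(x)=(x_1,\dots,x_{n-1})/x_n$. The \emph{$\sigma$-cone} of a window $w$ is the set of all $x$ with $x_n>0$ and $|\pi(x)-\pi(w)|<\sigma$.

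\begin{lemma}\label{lem:program}
For every skeleton with codes there are rationals $\sigma,\eta_0>0$ with the following property. For every program over it with thresholds in $[-\eta_0,\eta_0]$, there is a shallow network $N_0\colon\R^n\to\R$ without biases such that:
\begin{enumerate}
\item[(i)] If $e=(q,q')$ is enabled at $y$ and $|y|,|g_e(y)|\le\eta_0$, then the map $f(x)=(x_2,\dots,x_n,N_0(x))$ satisfies $f^n(\enc{q,r,y})=\enc{q',\lambda_er,g_e(y)}$ for all $r>0$.
\item[(ii)] On the $\sigma$-cone of $w_{e,n-1}$ we have $N_0(x)=\lambda_ex_1$. If $e$ leaves a non-branching node, then $N_0$ is linear on the $\sigma$-cone of $w_{e,0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $e=(q,q')$ put $L_{e,n-1}(x)=\lambda_ex_1$ and
\[
 L_{e,i}(x)=\lambda_e\bigl(\gamma_{e,i+1}(x_1-a_qx_{n-i})+(\beta_{e,i+1}+a_{q'})x_{n-i}\bigr),\qquad 0\le i\le n-2.
\]
Let $y'=g_e(y)$. If we start in $\enc{q,r,y}$ and use $L_{e,0},L_{e,1},\dots$ as successive inputs of the shift register, the state after $i<n$ steps is
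\begin{equation}\label{eq:window}
 r\,\bigl(a_q+y_{i+1},\dots,a_q+y_{n-1},\ 1,\ \lambda_e(a_{q'}+y'_1),\dots,\lambda_e(a_{q'}+y'_i)\bigr).
\end{equation}
After $n$ steps it is $\enc{q',\lambda_er,y'}$. So we need a network that agrees with $L_{e,i}$ at the state~\eqref{eq:window}.

The entry $1$ is the unique smallest entry of $w_{e,i}$. Hence $\pi(w_{e,i})$ determines $i$ and $w_{e,i}$. It thus determines $q$ if $i\le n-2$, and by~\eqref{eq:codes} it determines $q'$ and $\lambda_e$ if $i\ge1$. Therefore it determines $L_{e,i}$, except when $i=0$ and $q$ is branching.

Let $S$ be the set of all points $\pi(w_{e,i})$, and write $s_q=(a_q,\dots,a_q)$ for those with $i=0$. All coordinates of the points with $i\ge1$ are smaller than $a$. So $s_q$ is the only point of $S$ with a coordinate equal to $a_q$. Take $\sigma$ from Lemma~\ref{lem:interp} with $\ball=\emptyset$. Decrease it so that all coordinates of points of $S$ exceed $2\sigma$, and all coordinates of points of $S\setminus\{s_q\}$ differ from $a_q$ by more than $2\sigma$, for each $q$. Choose $\eta_0\le\sigma$ such that~\eqref{eq:window} lies in the $\sigma/2$-cone of $w_{e,i}$ whenever $|y|,|y'|\le\eta_0$. None of these choices involves the program.

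Now work on the hyperplane $x_n=1$. At a branching node $q$ with index $j$, the difference $L_{\mathrm{high},0}-L_{\mathrm{low},0}$ is an affine function of $x_j$ alone. Let $\psi_q$ be the continuous function of $x_j$ that is zero for $x_j\le a_q+\tau_0$, equals this difference for $x_j\ge a_q+\tau_1$, and is affine in between. It is a shallow network, and it is affine on the $\sigma$-neighborhood of each point of $S\setminus\{s_q\}$.

By Lemma~\ref{lem:interp}, we can add a shallow network to $\sum_q\psi_q$ so that the sum is $L_{\mathrm{low},0}+\psi_q$ on the neighborhood of $s_q$ for branching $q$, and $L_{e,i}$ on the neighborhood of every other point $\pi(w_{e,i})$. Finally, multiply all biases by $x_n$. The resulting network $N_0$ is positively homogeneous and satisfies (i) and~(ii). \qed
\end{proof}

We always take $\eta_0$ so small that $\eta_0\le1/4$ and $\lambda_e\eta_0\le1/4$ for all $e$. Then~\eqref{eq:window} is within $r/4$ of $rw_{e,i}$.

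\paragraph{The target set.}
Our three constructions end in the same way. The $\texttt{STOP}$ line is a node whose only edge is a loop with factor $2$ and update $y\mapsto0$. A small rational $\rho>0$ is chosen last, and
\[
 \varphi=\{x_1\ge J\rho\},\qquad\text{where } J=4\max_{e,i}|w_{e,i}|.
\]
For small $\rho$ and all $m$, we will establish the following for the nonlinear plant.
\begin{enumerate}
\item[(S1)] The simulation arrives at the $\texttt{STOP}$ node if and only if $\mach$ halts on $m$. Until then, $|x|\le\frac34J\rho$.
\item[(S2)] From then on, each round that starts with $r<J\rho$ executes the loop and multiplies $r$ by at least $3/2$.
\item[(S3)] During all these steps, $(x,\xi,v)=O(\rho)$, uniformly in $m$.
\end{enumerate}
Since $x_1\ge r$ at the start of a round, these statements imply Theorem~\ref{thm:main}. The norm bound in (S1) holds in every round that has scale $r\le2\rho$ and deviates from~\eqref{eq:window} by at most $r/4$.

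\subsection{Rank at least three}\label{sec:three}

\begin{proof}[of Theorem~\ref{thm:main}, case (a)]
Choose a norm $\|\cdot\|$ and a $\theta\in(0,1)$ with $\|A_{22}\xi\|\le\theta\|\xi\|$. Then choose rationals $0<\lambda_-<\lambda<\lambda_+<1$, $\Lambda>1$, and $\eps\in(0,1)$ with
\[
 \lambda_-^2>\theta,\qquad \Lambda\lambda_+^{\alpha}<1,\qquad (1+\eps)/\Lambda<1-\eps.
\]
The skeleton is the control-flow graph of $\mach$. All edges except the $\texttt{STOP}$ loop have factor $\lambda$. Let $\eta=\eta_0/2$. We store the counter $c_i$ as $y_{i+1}\approx\eta\Lambda^{-c_i}$.

The edge of $\texttt{INC}(i)$ divides $y_{i+1}$ by $\Lambda$, and the edge of $\texttt{DEC}(i)$ multiplies it by $\Lambda$. Otherwise the instructions copy $y_1$ and $y_2$, and they set all further coordinates to $0$. A line $\texttt{JZ}(i,\ell')$ tests $y_{i+1}$ with thresholds $\eta(1+\eps)/\Lambda$ and $\eta(1-\eps)$, and its high edge leads to $\ell'$. Let $v=N_0(x)$ be given by Lemma~\ref{lem:program}. The initial state $s_m$ is
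\[
 x=\enc{0,\ \rho\lambda^m,\ (\eta\Lambda^{-m},\eta,0,\dots,0)},\qquad \xi=0.
\]
The network does not depend on $\rho$ or $m$, and neither do the constants below.

Consider one round from $x=\enc{q,r,y}$ under the hypotheses of Lemma~\ref{lem:program}(i), with $r$ small and $\|\xi\|\le r$. The map $f$ is Lipschitz and fixes $0$. So all states and inputs in the round are $O(r)$, and by~\eqref{eq:normal} the final state $(x',\xi')$ satisfies
\[
 \|\xi'\|\le\theta\|\xi\|+Cr^{1+\alpha},\qquad |x'-f^n(x)|\le C(\|\xi\|+r^{1+\alpha})
\]
for a constant $C$. Put $D=C/(\lambda_-^2-\theta)$ and assume $\|\xi\|\le Dr^{1+\alpha}$, which implies $\|\xi\|\le r$ for small $r$. Then $x'=\enc{q',r',y'}$ with
\begin{equation}\label{eq:round3}
 r'=\lambda_er\,(1+O(r^\alpha)),\qquad y'=g_e(y)+O(r^\alpha).
\end{equation}
For $r<J\rho$ and small $\rho$, this gives $r'\ge3r/2$ on the $\texttt{STOP}$ loop and $\lambda_-r\le r'\le\lambda_+r$ on all other edges. In both cases
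\[
 \|\xi'\|\le(\theta D+C)r^{1+\alpha}=D\lambda_-^2r^{1+\alpha}\le D(r')^{1+\alpha},
\]
so the assumption on $\xi$ persists.

We claim that after $t$ rounds, up to termination, the node is the line of $\mach$ after $t$ steps, that $|y|\le\eta_0$, and that
\begin{equation}\label{eq:inv3}
 \bigl|y_{i+1}\Lambda^{c_i}/\eta-1\bigr|\le\eps\qquad(i=0,1),
\end{equation}
where $c_0,c_1$ are the counters after $t$ steps. Initially the left-hand side is zero. Suppose that the claim holds up to time $t$. By~\eqref{eq:inv3}, the edge that $\mach$ takes is enabled. Its exact update preserves both products $y_{i+1}\Lambda^{c_i}$, so $|g_e(y)|\le2\eta=\eta_0$, and~\eqref{eq:round3} applies.

The scale at time $t$ is at most $\rho\lambda_+^{m+t}$, and the new counters are at most $m+t+1$. Hence the round changes $y_{i+1}\Lambda^{c_i}/\eta$ by
\[
 O\bigl(\rho^\alpha(\Lambda\lambda_+^\alpha)^{m+t}\bigr).
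\]
The sum of these bounds over all $t$ is $O(\rho^\alpha)$, which is less than $\eps$ for small $\rho$. The remaining coordinates of $y'$ are $O(\rho^\alpha)$. This proves the claim, and (S1) follows. On the $\texttt{STOP}$ loop, \eqref{eq:round3} gives $y'=O(\rho^\alpha)$, so (S2) holds. All rounds considered have scale less than $J\rho$, which gives~(S3). \qed
\end{proof}

\subsection{Rounds in the plane}\label{sec:plane}

We turn to case~(b). Now $y$ is a scalar, and~\eqref{eq:normal} is an analytic map
\[
 Q(z)=(Q_1(z),Q_2(z))=(x_2,v)+O(|z|^2),\qquad z=(x_1,x_2,v).
\]
The function $\Delta=x_2Q_2-vQ_1$ measures how far $Q(z)$ turns away from the direction $(x_2,v)$. It is $O(|z|^3)$. We call $Q$ \emph{straight} if $\Delta$ vanishes near $0$, and \emph{curved} otherwise.

If $Q$ is curved, the Taylor series of $\Delta$ has a lowest nonzero homogeneous part $\Delta_{p+2}$, of degree $p+2$ with $p\ge1$. We then define, for positive arguments,
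\[
 H(x_1,x_2,v)=\frac{\Delta_{p+2}(x_1,x_2,v)}{x_2v},\qquad
 G(s,t,\lambda)=H(s,1,t)-H(1,t,\lambda).
\]
Thus $H$ is a nonzero rational function that is homogeneous of degree $p$.

\begin{lemma}\label{lem:round2}
Fix a skeleton with codes, and let $N_0$ be the network of Lemma~\ref{lem:program} for a program over it. Let $e=(q,q')$ be enabled at $y$, with $|y|,|g_e(y)|\le\eta_0$. For small $r>0$, two steps of $Q$ with $v=N_0(x)$ lead from $\enc{q,r,y}$, through a state within $O(r^2)$ of $f(\enc{q,r,y})$, to a state $\enc{q',r',y'}$ with $r'=\lambda_er(1+O(r))$ and
\[
 y'=\begin{cases}
 g_e(y)&\text{if $Q$ is straight,}\\
 g_e(y)+r^p\bigl(\kappa_e+O(r+|y|+|g_e(y)|)\bigr)&\text{if $Q$ is curved.}
 \end{cases}
\]
Here $\kappa_e=a_{q'}G(a_q,\lambda_ea_{q'},\lambda_e)$. Both inputs are $O(r)$. The bound on $r$ and the implied constants do not depend on the program.
\end{lemma}

\begin{proof}
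Write $\lambda=\lambda_e$ and $b=a_{q'}+g_e(y)$. By Lemma~\ref{lem:program}(i), the first input is $\lambda br$. So the first argument of $Q$ is $z_1=r(a_q+y,1,\lambda b)$, and the next state is $\tilde x=r(1,\lambda b)+O(r^2)$. The vector $(1,\lambda b)$ lies in the $\sigma/2$-cone of $w_{e,1}$, so $\tilde x$ lies in the $\sigma$-cone for small $r$. By Lemma~\ref{lem:program}(ii), the second argument is
\[
 z_2=(\tilde x_1,\tilde x_2,\lambda\tilde x_1)=r(1,\lambda b,\lambda)+O(r^2).
\]
This gives $r'=Q_2(z_2)=\lambda r(1+O(r))$.

With $E=\Delta/(vQ_1)$ we have the identity $Q_2/Q_1=(v/x_2)(1+E)$. Applying it to $z_1$ and $z_2$ yields
\[
 a_{q'}+y'=\frac{Q_1(z_2)}{Q_2(z_2)}=b\,\frac{1+E(z_1)}{1+E(z_2)}.
\]
If $Q$ is straight, then $E=0$. Otherwise $E(r\zeta)=r^pH(\zeta)+O(r^{p+1})$, uniformly for $\zeta$ in a compact subset of the open positive orthant. Hence
\[
 y'=g_e(y)+b\,r^p\,G(a_q+y,\lambda b,\lambda)+O(r^{p+1}),
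\]
and the claim follows because $G$ is locally Lipschitz. The program enters this calculation only through the number $g_e(y)\in[-\eta_0,\eta_0]$. \qed
\end{proof}

The bending in the second step of a round could cancel the bending in the first. The next lemma lets us avoid this.

\begin{lemma}\label{lem:G}
If $Q$ is curved, then $G$ is not identically zero.
\end{lemma}

\begin{proof}
Suppose that $H(s,1,t)=H(1,t,\lambda)$ for all $s,t,\lambda>0$. Then the left-hand side does not depend on $s$, and the right-hand side does not depend on $\lambda$. By homogeneity, $H$ depends neither on $x_1$ nor on $v$. So $H=\gamma x_2^p$ with $\gamma\ne0$. But then $G=\gamma(1-t^p)$, which is not zero since $p\ge1$. \qed
\end{proof}

Both planar constructions represent the counters after $t$ steps by the integer $\nu=2^{c_0}3^{c_1}7^t$. The residue of $\nu$ modulo $6$ tells which counters are zero. So a step from a line $\ell$ other than $\texttt{STOP}$ has the form
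\begin{equation}\label{eq:collatz}
 (\ell,\nu)\longmapsto\bigl(\nxt(\ell,\nu\bmod6),\ k_\ell\,\nu\bigr),\qquad k_\ell\in\{14,21,\tfrac72,\tfrac73,7\}.
\end{equation}
Let $\mu=64$. Then $\mu^{k_\ell}$ is an integer power of $2$, and $\mu^{1-k_\ell}\le1/2$.

\subsection{Curved plants}\label{sec:curved}

We store $\nu$ in the scale, as $r\approx\rho\mu^{-\nu}$. A homogeneous controller cannot see this scale. But when it tries to set $y$ to zero, the plant leaves a residue proportional to $r^p$. The controller recovers $\nu$ by counting how often it must magnify this residue to reach a fixed size.

\begin{proof}[of Theorem~\ref{thm:main}, case (b), $Q$ curved]
Let $\Lambda=\mu^p$. By Lemma~\ref{lem:G}, there is a rational $\lambda_*\in(0,1)$ such that $G(\cdot,\cdot,\lambda_*)$ is a nonzero rational function. Every line $\ell$ is a node. For each line other than $\texttt{STOP}$, we add nodes $\ell^+$ and $(\ell,j)$ for $j\in\Z/6\Z$, and the following edges.
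\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\toprule
Name & Edge & Factor & Update\\
\midrule
load & $\ell\to\ell^+$ & $\lambda_*$ & $0$\\
amplify & $\ell^+\to(\ell,0)$ & $1/\lambda_*$ & $\Gamma_\ell\,y$\\
count (low) & $(\ell,j)\to(\ell,j+1)$ & $\mu^{1-k_\ell}$ & $\Lambda y$\\
exit (high) & $(\ell,j)\to\nxt(\ell,j)$ & $1$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Let $\kappa_\ell$ be the constant of Lemma~\ref{lem:round2} for the load edge of $\ell$. It is a nonzero rational function of the codes of $\ell$ and $\ell^+$. So we can choose the codes such that~\eqref{eq:codes} holds and all $\kappa_\ell$ are nonzero. Let $\eta=\eta_0/2$, and use the thresholds $2\eta/\Lambda$ and $\eta/2$. Given $\rho$, choose rationals $\Gamma_\ell$ with
\[
 |\Gamma_\ell\,\kappa_\ell\,\rho^p/\eta-1|\le\rho.
\]
These gains grow as $\rho\to0$, but they do not affect the constants in Lemma~\ref{lem:round2}. All constants below are independent of $\rho$, $m$, and time. The controller is $v=N_0(x)$, and $s_m=\enc{0,\rho\mu^{-2^m},0}$.

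The \emph{intended path} simulates a step~\eqref{eq:collatz} by one load, one amplify, $\nu$ count edges, and one exit. Let the \emph{nominal scale} $\bar r$ be the initial scale times the factors of the edges taken. If a step starts with $\bar r=\rho\mu^{-\nu}$, then it exits from the node $(\ell,\nu\bmod6)$ and ends with
\[
 \bar r=\rho\mu^{-\nu}\mu^{(1-k_\ell)\nu}=\rho\mu^{-k_\ell\nu}.
\]
So the intended path reproduces~\eqref{eq:collatz}. Within a step, the nominal scales are at most $\rho\mu^{-\nu}$ and sum to at most $4\rho\mu^{-\nu}$. As $\nu$ increases strictly, their sum over all steps is $O(\rho)$. Therefore, as long as the trajectory follows the intended path and Lemma~\ref{lem:round2} applies,
\begin{equation}\label{eq:scale}
 r=\bar r\,(1+O(\rho)).
\end{equation}
Indeed, while $r\le2\bar r$, the error factors $1+O(r)$ multiply to $1+O(\rho)$, and for small $\rho$ this preserves $r\le2\bar r$.

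It remains to show that the trajectory follows the intended path. Suppose that it has done so up to the start of a step $(\ell,\nu)$. Then $y=O(\rho)$, because $y$ is either the initial value $0$ or the result of an exit round, which is $O(r^p)$. By Lemma~\ref{lem:round2} and~\eqref{eq:scale}, the load round produces
\[
 y=r^p(\kappa_\ell+O(\rho))=\kappa_\ell\,\rho^p\Lambda^{-\nu}(1+O(\rho)).
\]
Hence $\Gamma_\ell y=\eta\Lambda^{-\nu}(1+O(\rho))$, and the lemma applies to the amplify round. This round and each count round add an error $O(r^p)=O(\rho^p\Lambda^{-\nu})$ to the exact update. Summing a geometric series, we obtain after $i$ count rounds
\[
 y=\Lambda^{i-\nu}\,(\eta+O(\rho)).
\]
Let $\rho$ be so small that the last factor lies in $[\eta/2,2\eta]$. For $i<\nu$ we then have $0<y\le2\eta/\Lambda$, so the count edge is enabled and $|\Lambda y|\le\eta_0$. For $i=\nu$ we have $\eta/2\le y\le\eta_0$, so the exit edge is enabled. By induction on $i$, Lemma~\ref{lem:round2} applies to every round of the step, and the step is the intended one.

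This proves (S1). On the $\texttt{STOP}$ loop with $r<J\rho$, Lemma~\ref{lem:round2} gives $r'\ge3r/2$ and $y'=O(\rho)$, which proves (S2). The same lemma gives~(S3). \qed
\end{proof}

\subsection{Straight plants}\label{sec:straight}

A straight plant leaves no residue in $y$. To read the scale, we now expand it until it reaches a fixed level, which the controller detects by means of biases. The scale then returns to that level infinitely often, so its errors are no longer summable. We remove them by a detour along the coordinate axes.

\begin{proof}[of Theorem~\ref{thm:main}, case (b), $Q$ straight]
Since $x_2Q_2=vQ_1$, the function $Q_1$ vanishes for $x_2=0$. So, near the origin,
\begin{equation}\label{eq:straight}
 Q(z)=h(z)\,(x_2,v)
\end{equation}
for an analytic function $h$ with $h(0)=1$.

Every line $\ell$ is a node. For each line other than $\texttt{STOP}$, let $\lambda_\ell=\mu^{-k_\ell}$, and add the nodes $(\ell,j)$ for $j\in\Z/6\Z$ and the following edges.
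\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\toprule
Name & Edge & Factor & Update\\
\midrule
rewind & $\ell\to\ell$ & $\mu$ & $y/\mu$\\
count (low) & $(\ell,j)\to(\ell,j+1)$ & $\lambda_\ell$ & $\mu y$\\
exit (high) & $(\ell,j)\to\ell'=\nxt(\ell,j)$ & $2^{\ell-\ell'}/\lambda_\ell$ & $\eta$\\
\bottomrule
\end{tabular}
\end{center}
The rational $\eta\in(0,\eta_0/2]$ will be fixed below. The thresholds are $2\eta/\mu$ and $\eta/2$. Note that all factors are integer powers of $2$. Put $\rho_\ell=2^{-\ell}\rho$ for every line $\ell$. For the lines other than $\texttt{STOP}$, we override the network $N_0$ by three \emph{reset rules}:
\begin{equation}\label{eq:rules}
\begin{aligned}
 v&=x_1-a_\ell x_2 &&\text{near }\rho_\ell(a_\ell,1),\\
 v&=\rho_\ell &&\text{near }\rho_\ell(1,0),\\
 v&=\lambda_\ell(x_1+a_{(\ell,0)}x_2) &&\text{near }\rho_\ell(0,1).
\end{aligned}
\end{equation}

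\smallskip\noindent\emph{The network.}
Lemma~\ref{lem:program} constrains $t\mapsto N_0(t,1)$ only on a compact interval $I\subseteq(0,\infty)$ that does not depend on the program. So we may take $N_0$ to be a linear function plus a combination of terms $\relu(x_1-tx_2)$ with $t\in I$. Let $S_0$ be the set of points listed in~\eqref{eq:rules} for $\rho=1$. By this form of $N_0$ and Lemma~\ref{lem:program}(ii), every point of $S_0$ has a neighborhood, independent of $\eta$, on which $N_0$ is linear.

Let $W$ be the set of all points $2^jw_{e,i}$ with $j\in\Z$ and $2^j\le2J$. It is bounded and accumulates only at $0$. Take a closed Euclidean disc $\ball$ of positive radius around $0$ that misses $S_0$ and has no point of $W$ on its boundary. Apply Lemma~\ref{lem:interp} to $\ball$ and the finite set $S=(S_0\cup W)\setminus\ball$. We obtain a shallow network $N_1$ that vanishes on $\ball$ and near $S\setminus S_0$, and such that $N_0+N_1$ obeys~\eqref{eq:rules} for $\rho=1$. The controller is
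\[
 v=N_0(x)+\rho N_1(x/\rho).
\]
Since $N_0$ is homogeneous, there is a $\sigma_1>0$, independent of $\eta$ and $\rho$, with the following property. If $s\in S_0\cup W$ and
\begin{equation}\label{eq:close}
 |x-\rho s|\le\sigma_1\rho|s|,
\end{equation}
then $v$ is given by~\eqref{eq:rules} if $s\in S_0$, and $v=N_0(x)$ otherwise.

\smallskip\noindent\emph{The simulation.}
A step $(\ell,\nu)$ starts in the state $\enc{\ell,r,\eta}$, with nominal scale $\bar r=\rho_\ell\mu^{-\nu}$ and $r=\bar r(1+O(\rho))$. Accordingly, $s_m=\enc{0,\rho\mu^{-2^m},\eta}$. As before, each round multiplies $\bar r$ by the factor of its edge. Every state below lies within $O(\eta+\rho)\rho|s|$ of its nominal position $\rho s$, where $s\in S_0\cup W$. We take $\eta$ and then $\rho$ small enough for~\eqref{eq:close} to hold.

The ray of $(a_\ell,1)$ contains no window other than $(a_\ell,1)$ itself, and the axes contain none. So the only state of a round at which a reset rule applies is the one at node $\ell$ with $\bar r=\rho_\ell$. In all other rounds the controller agrees with $N_0$, and Lemma~\ref{lem:round2} is available.

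The step therefore begins with exactly $\nu$ rewind rounds. They lead to $y=\eta\mu^{-\nu}$ and $r=\rho_\ell(1+O(\rho))$. Then the three reset rules apply in turn. Write $h_1,h_2,\dots$ for the successive values of $h$, and put $\hat y=h_1yr/\rho_\ell$. By~\eqref{eq:straight}, the next three states are
\[
 h_1r\,(1,y),\qquad h_2\rho_\ell\,(\hat y,1),\qquad h_2h_3\rho_\ell\,\bigl(1,\lambda_\ell(a_{(\ell,0)}+\hat y)\bigr).
\]
The last of these is near $\rho_\ell w_{e,1}$, where $e$ is the edge from $(\ell,5)$ to $(\ell,0)$. So the next input is $\lambda_\ell x_1$, and we arrive at
\begin{equation}\label{eq:reset}
 \enc{(\ell,0),\ h_2h_3h_4\lambda_\ell\rho_\ell,\ \hat y},\qquad \hat y=\eta\mu^{-\nu}(1+O(\rho)).
\end{equation}
Here we set the nominal scale to $\lambda_\ell\rho_\ell$. For small $\rho$ we have $\mu^\nu\hat y\in[\eta/2,2\eta]$. Hence exactly $\nu$ count rounds follow, and then the exit round from $(\ell,\nu\bmod6)$. It ends at the correct line $\ell'$, with $y=\eta$ exactly and with $\bar r=\rho_{\ell'}\mu^{-k_\ell\nu}$.

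We must check that the constant in $r=\bar r(1+O(\rho))$ does not grow from step to step. In~\eqref{eq:reset} we have $r/\bar r=h_2h_3h_4$. If $r\le2\bar r$ held before the reset, then the arguments of $h$ are bounded by a fixed multiple of $\rho$. So this ratio is $1+O(\rho)$ with a constant that does not depend on earlier errors. Before the first reset and between two resets, the nominal scales form at most two geometric sequences bounded by $\rho$, and so they sum to $O(\rho)$. The argument for~\eqref{eq:scale} now gives one constant for the whole run.

Before the $\texttt{STOP}$ node, all nominal scales are at most $\rho$, and the displayed reset states also have norm at most $\frac34J\rho$. This proves (S1). On the $\texttt{STOP}$ loop, the nominal scales double. They are at most $2J\rho$ while $r<J\rho$, so they sum to $O(\rho)$ and the nominal positions stay in $\rho W$. Lemma~\ref{lem:round2} gives (S2), and together with~\eqref{eq:rules} it gives~(S3). \qed
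\end{proof}

\subsection{Consequences}

Apply Theorem~\ref{thm:main} to the machine of Proposition~\ref{prop:minsky}. The constants in the proof need not be computed, since only the initial state varies in the reduction.

\begin{corollary}\label{cor:undec}
If $P$ has a rational admissible equilibrium, then $\Reach(P)$ is undecidable. This holds for one fixed shallow controller, one fixed target half-space, and singleton initial sets.
\end{corollary}

\begin{example}
The pendulum~\eqref{eq:pendulum} has the equilibrium $0$, with $A=\left(\begin{smallmatrix}1&\tau\\ \tau&1\end{smallmatrix}\right)$ and $B=(0,\tau)^{\mathsf T}$. It is controllable, so reachability is undecidable for every rational $\tau>0$. A bound on the torque changes nothing, because $U$ can be arbitrarily small.

Suppose instead that we solve $\ddot\vartheta=\sin\vartheta+u$ exactly, holding $u$ constant for a period $\tau>0$. The resulting plant is analytic, with
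\[
 A=\begin{pmatrix}\cosh\tau&\sinh\tau\\ \sinh\tau&\cosh\tau\end{pmatrix},\qquad
 B=\begin{pmatrix}\cosh\tau-1\\ \sinh\tau\end{pmatrix}.
\]
This pair is controllable. So Theorem~\ref{thm:main} applies for every period, with weights in $\Q(e^\tau)$, and Corollary~\ref{cor:undec} applies for the dense set of periods with $e^\tau\in\Q$.
\end{example}

Corollary~\ref{cor:undec} also covers every polynomial plant over $\Q$ with $d\ge2$ and a controllable equilibrium at a rational point. By restriction to the controllable subspace, it yields undecidability for every rational linear plant of rank at least two, such as the double integrator.

Since the simulation is local, it can be placed inside any controller that maintains the equilibrium.

\begin{corollary}
Let $z^*$ be a rational admissible equilibrium of $P$, let $N'$ be a DNN with $N'(\vec x^*)=\vec u^*$, and let $\eps>0$ be rational. There is a DNN $N''$ such that $|N''-N'|\le\eps$ everywhere, $N''(\vec x)=N'(\vec x)$ for $|\vec x-\vec x^*|\ge\eps$, and reachability for the fixed system $(P,N'')$ is undecidable.
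\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with a neighborhood $U$ on which $|\vec x-\vec x^*|\le\eps/2$ and $|\vec u-N'(\vec x)|\le\eps/2$. Let $b(\vec x)=\relu(\eps-|\vec x-\vec x^*|)$ and, coordinatewise,
\[
 N''=N'+\max\{-b,\min\{b,N-N'\}\}.
\]
This is a DNN with the first two properties. It agrees with $N$ at every $\vec x$ with $(\vec x,N(\vec x))\in U$, so the simulation is unchanged. \qed
\end{proof}

\section{Decidability}\label{sec:dec}

After Theorem~\ref{thm:main}, one might expect reachability to be undecidable for every plant that gives the controller enough influence. We show that this is false. Call a plant \emph{computable} if one can compute a sequence of DNNs $P_i$ with $|P(z)-P_i(z)|\le2^{-i}(1+|z|)$ for all $z$. Such a plant is continuous and can be evaluated to any precision.

\begin{theorem}\label{thm:dec}
Let $P_0\colon\R^{d+c}\to\R^d$ be a DNN with $P_0(0)=0$, and let $\eps>0$. There is a computable plant $P$ such that
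\begin{enumerate}
\item $|P(z)-P_0(z)|\le\eps|z|$ for all $z$,
\item $P(z)-P_0(z)=o(|z|)$ as $z\to0$, and
\item $\Reach(P)$ is decidable.
\end{enumerate}
\end{theorem}

The proof settles the instances one at a time. If an instance is safe under small relative noise, we keep all later changes to the plant below that noise. Otherwise we change the plant slightly so that the instance becomes unsafe.

Given a controller $N$, write $z(x)=(x,N(x))$ for $x\in\R^d$. An \emph{$\eps$-step} of $(P,N)$ is a pair $(x,x')$ with $|x'-P(z(x))|\le\eps|z(x)|$. An \emph{$\eps$-trajectory} is a finite sequence in which all consecutive pairs are $\eps$-steps.

\begin{lemma}\label{lem:gap}
Given a DNN plant $P$ with $P(0)=0$, an instance $(N,X_0,\varphi)$ with $X_0\cap\varphi=\emptyset$, and a rational $\eps\in(0,1]$, one can compute a rational $\delta\in(0,\eps)$ and select a true statement among the following two.
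\begin{enumerate}
\item[(A)] Some $\eps$-trajectory leads from $X_0$ to $\varphi$.
\item[(B)] No $\delta$-trajectory leads from $X_0$ to $\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Compute a common integer Lipschitz bound $L\ge1$ for $P$, $z$, and $f=P\circ z$. Let $\delta=\eps/(3(L+1)^2)$. Call a set \emph{semilinear} if it is a Boolean combination of rational linear inequalities. Partition $\{x\mid 1\le|x|<2\}$ into finitely many semilinear sets $C$ of diameter at most $\delta$. The \emph{cells} are $\{0\}$ and the sets $2^jC$ for $j\in\Z$. Any two points $x,x'$ of one cell satisfy $|x-x'|\le\delta|x|$.

Draw an edge from one cell to another if a $\delta$-step leads from the first to the second. We ask whether a path with at least one edge leads from a cell meeting $X_0$ to a cell meeting $\varphi$. If there is no such path, then (B) holds.

Suppose that $D_0,\dots,D_k$ is such a path. Choose $x_t\in D_t$ with $x_0\in X_0$ and $x_k\in\varphi$. For $t<k$, let $(x,x')\in D_t\times D_{t+1}$ be a $\delta$-step. Then $|z(x)|\le(L+1)|z(x_t)|$ and $|x'|\le(L+1)|z(x)|$. Hence
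\[
 |x_{t+1}-f(x_t)|\le\delta|x'|+\delta|z(x)|+L\delta|x_t|\le3(L+1)^2\delta\,|z(x_t)|,
\]
and (A) holds.

It remains to decide whether the path exists. Fix parts $C,C'$. The condition $x\in sC$ is semilinear in $(x,s)$ for $s>0$. By quantifier elimination, the pairs $(s,s')$ for which a $\delta$-step leads from $sC$ to $s'C'$ form an effectively semilinear set.

We claim that, after substituting $s=2^j$ and $s'=2^{j'}$, each inequality becomes a Boolean combination of constant bounds on $j$, $j'$, and $j'-j$. The inequality has at most three nonzero terms. If they all have the same sign, its truth value is constant. Otherwise we divide by a term whose sign is unique. Up to negation, we obtain
\[
 b_12^{i_1}+b_22^{i_2}>1\qquad\text{or}\qquad b_12^{i_1}+b_22^{i_2}\ge1,
\]
with rational $b_1,b_2\ge0$ and $i_1,i_2\in\{\pm j,\pm j',\pm(j'-j)\}$. This is true if a summand exceeds $1$, and false if both are below $1/2$. In the remaining case one summand lies in $[1/2,1]$. That leaves at most two values for its exponent, and for each of them the inequality is constant or is a bound on the other exponent. This proves the claim. The same argument applies to edges at $\{0\}$ and to the conditions that $2^jC$ meets $X_0$ or $\varphi$.

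So the edges from cells $2^jC$ to cells $2^{j'}C'$ are described by finitely many rules of the form $j\in I_1$, $j'-j\in I_2$, $j'\in I_3$, with possibly unbounded integer intervals $I_1,I_2,I_3$. A nondeterministic one-counter automaton can follow these rules. It keeps $C$ and the sign of $j$ in its finite control, and $|j|$ in its counter. It tests $j\in I_1$, adds an element of $I_2$ in unit steps, and tests membership in $I_3$. It can also guess an initial cell and recognize a final one. The existence of the path is thus an emptiness question for a pushdown automaton, which is decidable~\cite{HU79}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dec}]
Enumerate all instances $(N,X_0,\varphi)$ effectively. We compute DNNs $P_i$, finite sets $Z_i\subseteq\Q^{d+c}$ of \emph{frozen} points, and positive rationals $\eps_i$. We start with the given $P_0$, with $Z_0=\{0\}$, and with $\eps_0\le\min\{\eps,1\}$. Each stage will ensure that $Z_i\subseteq Z_{i+1}$, that $P_{i+1}=P_i$ on $Z_i$ and on a neighborhood of $0$, and that
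\begin{equation}\label{eq:stage}
 |P_{i+1}(z)-P_i(z)|\le\tfrac12\eps_i|z|\ \text{ for all } z,\qquad \eps_{i+1}\le\tfrac12\eps_i.
\end{equation}
Then $P=\lim_iP_i$ agrees with $P_i$ on $Z_i$ and satisfies $|P(z)-P_i(z)|\le\eps_i|z|$. So $P$ is computable and has property~1. It has property~2 because each $P_i$ agrees with $P_0$ near $0$.

Stage $i$ also outputs the answer to the $i$-th instance for the limit $P$. Unless stated otherwise, it sets $P_{i+1}=P_i$, $Z_{i+1}=Z_i$, and $\eps_{i+1}=\eps_i/2$.

As long as $X_0$ is a singleton $\{x\}$ with $x\notin\varphi$ and $z(x)\in Z_i$, replace it by $\{P_i(z(x))\}$. This does not change the answer for $P$. If a point repeats, answer no. Otherwise the process stops, since $Z_i$ is finite. If $X_0$ now meets $\varphi$, answer yes. If it does not, apply Lemma~\ref{lem:gap} to $P_i$ with tolerance $\eps_i/4$.

In case (B), set $\eps_{i+1}=\delta$ and answer no. This is correct because every finite trajectory of $(P,N)$ is a $\delta$-trajectory of $(P_i,N)$.

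In case (A), consider an $\eps_i/4$-trajectory $x_0,\dots,x_k$ from $X_0$ that ends at its first visit to $\varphi$. Then $k\ge1$. For $t<k$ we have $z(x_t)\ne0$, since otherwise $x_t=\dots=x_k=0$. Therefore
\begin{equation}\label{eq:strict}
 |x_{t+1}-P_i(z(x_t))|<\tfrac12\eps_i|z(x_t)|\qquad(0\le t<k).
\end{equation}
These conditions are open, and rational points are dense in every polyhedron. Moreover, $X_0$ either has no isolated point or is a singleton $\{x\}$ with $z(x)\notin Z_i$. So there is a rational sequence from $X_0$ to $\varphi$ that satisfies~\eqref{eq:strict} and for which the points $z_t=z(x_t)$, $t<k$, are distinct and not frozen. We find one by exhaustive search and put
\[
 P_{i+1}(z)=P_i(z)+\sum_{t<k}\relu\bigl(1-|z-z_t|/s\bigr)\,\bigl(x_{t+1}-P_i(z_t)\bigr).
\]
Here $s>0$ is a rational so small that the closed $s$-balls around the $z_t$ are disjoint and miss $Z_i$, and that $|x_{t+1}-P_i(z_t)|\le\frac12\eps_i(|z_t|-s)$ for all $t<k$. Then $P_{i+1}$ is a DNN that meets all requirements, and $P_{i+1}(z_t)=x_{t+1}$. We add the points $z_t$ to the frozen set and answer yes. This is correct because $x_0,\dots,x_k$ is a trajectory of $(P,N)$.

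To decide an instance of $\Reach(P)$, run the construction up to the stage that treats it. \qed
\end{proof}

Taking $P_0$ linear shows that the error bound in Definition~\ref{def:adm}(a) cannot be replaced by differentiability.

\begin{corollary}
For all rational matrices $A\in\Q^{d\times d}$ and $B\in\Q^{d\times c}$, there is a computable plant with $P(z)=(A\ B)z+o(|z|)$ such that $\Reach(P)$ is decidable.
\end{corollary}

These plants can be fully controllable. Let $P_0(\vec x,\vec u)=\vec u$ and $\eps<1$. For any states $\vec x,\vec x'$, the map $\vec u\mapsto\vec x'+\vec u-P(\vec x,\vec u)$ sends a large ball into itself. By Brouwer's theorem it has a fixed point, so $P$ can be steered from any state to any other in one step.

\section{Conclusion}

Undecidability of NNCS reachability does not depend on a specially chosen plant. It holds for every analytic plant with at least two state variables and a rational controllable equilibrium, already for one fixed controller with one hidden layer. From rank three on, a linearization error of order $|z|^{1+\alpha}$ suffices, whereas an error of order $o(|z|)$ is compatible with decidability.

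Three questions remain open. For an equilibrium that is not rational, our controller has weights in the field of that equilibrium, and we do not know whether rational weights always suffice. Our constructions do not cover rank one, or nonlinear plants of rank two with $d>2$. Finally, the decidable plants are obtained by diagonalization and need not be differentiable away from the equilibrium. We do not know whether a continuously differentiable plant with a rational controllable equilibrium and $d\ge2$ can have a decidable reachability problem.

\end{document}
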